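\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\floatstyle{ruled}
\newfloat{algorithm}{t}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ex}{\operatorname{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparsification by Random Bases and Mixed Volumes}
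\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fung and Harvey showed that a few random spanning trees, weighted by effective
conductances, approximate every cut of a graph. We prove that this holds in
every matroid. Consider a weighted matroid of rank $r$ on $m$ elements, and weight each
sampled element inversely to its probability of lying in a random basis. Then
$O(\log r\log m/\eps^2)$ random bases preserve the weight of the complement of every flat
to within a factor $1\pm\eps$, with high probability. If the matroid is representable over
some field, then $O(\log m/\eps^2)$ bases suffice, and this is optimal. In particular, that
many random information sets preserve the weight of every word of a linear code.
Independent sampling with the same marginals has the same guarantees.

The method extends to sums of seminorms on $\bR^r$, where mixed volumes take the place of
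effective resistances. We show that $O(r\log(r/\eps)/\eps^2)$ independently sampled terms
approximate any such sum. For constant $\eps$ this is optimal for independent sampling, and
it improves the sampling bound of Jambulapati, Lee, Liu and Sidford by a factor of order at
least $\log^2 r$. All our concentration arguments are scalar. The main new tool is a
potential function on families of cuts.
\end{abstract}

\section{Introduction}

A cut sparsifier of a graph is a reweighted subgraph in which all cuts keep their weights
up to a factor $1\pm\eps$. For graphs on $n$ vertices, Bencz\'ur and Karger~\cite{BK}
obtained sparsifiers with $O(n\log n/\eps^2)$ edges by sampling according to edge strength.
Spielman and Srivastava~\cite{SS} obtained the same size, with a spectral guarantee, by
sampling according to effective resistance. Batson, Spielman and Srivastava~\cite{BSS}
removed the logarithm by a deterministic construction.

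By Kirchhoff's theorem, resistance sampling picks each edge in proportion to its
probability of lying in a random spanning tree. Following work of Goyal, Rademacher and
Vempala~\cite{GRV}, Fung and Harvey~\cite{FH} proved that one may sample the trees
themselves: $O(\log^2 n/\eps^2)$ of them give a cut sparsifier. Kyng and Song~\cite{KS} made
this guarantee spectral, and Kaufman, Kyng and Sold\`a~\cite{KKS} reduced the number of trees
to the optimal $O(\log n/\eps^2)$. Both improvements use matrix concentration. Fung and
Harvey instead used scalar Chernoff bounds, together with a bound on the number of ways in
which small cuts can meet a set of well-connected edges. Hariharan and Panigrahi~\cite{HP}
found that counting bound independently.

Sparsification now reaches well beyond graphs. Khanna, Putterman and Sudan~\cite{KPS}
sparsified linear codes, and Quanrud~\cite{Q} extended strength sampling to matroids and
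submodular functions. Jambulapati, Lee, Liu and Sidford~\cite{JLLS} sparsified sums of
seminorms, generalizing results on subspaces of $\ell_1$ such as Talagrand's~\cite{T}.
Very recently, sparsifiers of linear size were obtained for subspaces of $\ell_1$ by Reis and
Rothvoss~\cite{RR}, and for binary codes by Basu, Kothari, Meka and Tudose~\cite{BKMT}.

Kirchhoff's theorem suggests a definition of effective resistance in each of these
settings, so it is natural to ask the following.
\begin{itemize}
\item Do a few random bases sparsify a linear code, or an arbitrary matroid? Does
independent sampling by their marginals do so?
\item Does the counting theorem of Fung and Harvey extend to matroids?
\item Is there a sampling distribution for sums of seminorms that needs only the single
logarithm that resistance sampling needs for graphs?
\end{itemize}

The tools used for graphs do not answer these questions. A matroid has no Laplacian and no
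vertices to split off. The elements of a random basis can be positively correlated, even in a
binary matroid~\cite{SW}. Results on strength sampling do not apply, because conductance can
exceed strength by a factor proportional to the rank~\cite[Appendix~A]{FH}. Finally, Fung and
Harvey analyze random trees through sampling by connectivity, which fails for codes
(Section~\ref{sec:limits}).

We answer all three questions affirmatively, the second under the conductance hypothesis.
For non-representable matroids our bounds carry an extra factor of $\log r$, and we do not
know whether it is needed. Our subject is the power of these sampling distributions; we do not
improve the smallest known size of a code or matroid sparsifier.

\subsection{Notation}

Throughout, $E$ is a set of $m$ elements with weights $u\in\bR^E_{>0}$. For $A\subseteq E$ we
write $u(A)=\sum_{e\in A}u_e$ and $u^A=\prod_{e\in A}u_e$. The $e$-th unit vector is $\one_e$.
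We assume $0<\eps,\delta\le 1/2$, and $C$ denotes a sufficiently large absolute constant.

\paragraph{Matroids.}
Let $M$ be a matroid on $E$ of rank $r\ge1$, without loops. Its rank function is $\rk$, its
closure operator is $\cl$, and $\rk(A\mid B)=\rk(A\cup B)-\rk(B)$. Following
Quanrud~\cite{Q}, we call the complement of a flat a \emph{quotient}. Cuts of a graph are
quotients of its graphic matroid. Supports of the words of a linear code are quotients of the
column matroid of a generator matrix, and the bases of that matroid are the information sets
of the code. Define
$$ g(v) ~=~ \sum_{T\text{ a basis of }M} v^T . $$
A \emph{random basis} equals $T$ with probability $u^T/g(u)$.

\paragraph{Seminorms.}
Let $N_e$, for $e\in E$, be nonzero seminorms on $\bR^r$. We assume that $N=\sum_e u_eN_e$ is
a norm, as can be arranged by factoring out its kernel. Each $N_e$ is the support function of
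a symmetric compact convex set $K_e$, that is, $N_e(x)=\max_{z\in K_e}\ip{z}{x}$. In this
setting define
$$ g(v) ~=~ \vol\Big(\sum_{e\in E}v_eK_e\Big) \qquad (v\ge0). $$

\paragraph{Conductance.}
In both settings $g$ is a homogeneous polynomial of degree $r$ with nonnegative coefficients,
and $\ln g$ is concave on the nonnegative orthant. For matroids this is a theorem of Anari,
Oveis Gharan and Vinzant~\cite{AOV}; see also~\cite{ALOV,BH}. For volumes it follows from
Minkowski's theorem on mixed volumes and the Brunn--Minkowski inequality~\cite{Sch}.
The \emph{conductance} of $e$ is the positive number
$$ c_e ~=~ g(u)\,/\,\partial_e g(u). $$
Euler's identity gives $\sum_e u_e/c_e=r$. In a matroid, $u_e/c_e$ is the probability that a
random basis contains $e$, so in a graph $c_e$ is the usual effective conductance. For
seminorms, $1/c_e=r\,V(K_e,K,\dots,K)/\vol(K)$, where $K=\sum_eu_eK_e$ and $V$ is the mixed
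volume. Bounding $\ln g$ by its tangent at $u$ gives
\begin{equation}\label{eq:tangent}
 g(v) ~\le~ g(u)\exp\Big(\sum_{e\in E}\frac{v_e-u_e}{c_e}\Big) \qquad\forall v\ge0 .
\end{equation}

\subsection{Our results}

We analyze the two procedures shown as Algorithms~\ref{alg:bases} and~\ref{alg:indep}.
Each returns weights $w$ with $\Ex w=u$. The first returns at most $\rho r$ nonzero weights,
and so does the second when $\kappa=c$.

\begin{algorithm}
\textbf{input:} the polynomial $g(v)=\sum_b g_bv^b$, weights $u$, and a number of rounds $\rho$\\
Set $w=0$\\
Repeat $\rho$ times, independently:\\
\hspace*{2em}Draw an exponent vector $b$ with probability $g_bu^b/g(u)$\\
\hspace*{2em}$\rhd$ \textit{In a matroid, $b$ is the indicator vector of a random basis}\\
\hspace*{2em}Add $b_ec_e/\rho$ to $w_e$ for every $e$\\
Return $w$
\caption{Sampling random bases.}
\label{alg:bases}
\end{algorithm}

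\begin{algorithm}
\textbf{input:} weights $u$, estimates $0<\kappa_e\le c_e$, and a number of draws $s$\\
Set $w=0$, \ $P=\sum_e u_e/\kappa_e$ \ and \ $\rho=s/P$\\
Repeat $s$ times, independently:\\
\hspace*{2em}Draw an element $e$ with probability $u_e/(\kappa_eP)$ and add $\kappa_e/\rho$ to $w_e$\\
Return $w$
\caption{Independent sampling by conductance.}
\label{alg:indep}
\end{algorithm}

\begin{theorem}\label{thm:codes}
Let $M$ be representable over some field, and let $\rho\ge C\eps^{-2}\ln(m/\delta)$.
With probability at least $1-\delta$, the output of either algorithm satisfies
\begin{equation}\label{eq:goal}
 |w(Q)-u(Q)| ~\le~ \eps\, u(Q) \qquad\text{for every quotient } Q .
\end{equation}
\end{theorem}

The bound does not depend on the field or on the weights.

\begin{theorem}\label{thm:matroids}
Let $M$ be an arbitrary matroid, and let $\rho\ge C\eps^{-2}\ln(2r)\ln(m/\delta)$.
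With probability at least $1-\delta$, the output of either algorithm satisfies~\eqref{eq:goal}.
\end{theorem}

For simple graphs, Theorem~\ref{thm:matroids} gives the bound of Fung and Harvey, and
Theorem~\ref{thm:codes} gives the cut version of the bound of Kaufman, Kyng and Sold\`a.

\begin{theorem}\label{thm:norms}
Let $N=\sum_eu_eN_e$ be a sum of seminorms on $\bR^r$ as above, and let
$\rho\ge C\eps^{-2}\ln(m/\delta)$. With probability at least $1-\delta$, the output of either
algorithm satisfies
\begin{equation}\label{eq:normgoal}
 \Big|\sum_{e\in E}w_eN_e(x)-N(x)\Big| ~\le~ \eps\,N(x) \qquad\forall x\in\bR^r .
\end{equation}
For Algorithm~\ref{alg:indep} it also suffices that $\rho\ge C\eps^{-2}\ln(P/(\eps\delta))$.
In particular, when $\kappa=c$, a total of $O(\eps^{-2}r\log(r/(\eps\delta)))$ independent
draws suffices.
\end{theorem}

Jambulapati et al.~\cite{JLLS} sample each term in proportion to its average over the unit
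ball of $N$. Their analysis needs $O(\eps^{-2}r\log(r/\eps)\cdot\psi_r\log^2r)$ draws, where
$\psi_r$ is the Kannan--Lov\'asz--Simonovits constant. As they observe, sums of seminorms
include sums of symmetric submodular functions that vanish on the empty set, and hence
hypergraph cuts.

\paragraph{Counting small quotients.}
The same arguments extend the conductance version of the counting theorem
in~\cite{FH}, which builds on Karger's bound for near-minimum cuts~\cite{KSt}.

\begin{theorem}\label{thm:count}
Suppose that $c_e\ge c>0$ for all $e$ in a set $B\subseteq E$, and let $\alpha\ge1$. Then
$$ \big|\{\,Q\cap B \,:\, Q\text{ is a quotient and } u(Q)\le\alpha c\,\}\big| $$
is at most $(|B|+1)^{8\alpha}$ if $M$ is representable, and at most
$(2m)^{O(\alpha\log 2r)}$ for every $M$.
\end{theorem}

Nothing is assumed about the elements outside $B$, so $M$ may have many quotients of weight
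far below $c$.

\subsection{Algorithms}

Given an independence oracle, the algorithm of Anari, Liu, Oveis Gharan and
Vinzant~\cite{ALOV} samples approximately from the distribution of a random basis. It also
estimates $c_e$, which is the ratio of the basis polynomials of $M$ and $M/e$ at $u$. A
relative error in $c_e$ causes only the same relative error in the weight $w_e$ of
Algorithm~\ref{alg:bases}, and Algorithm~\ref{alg:indep} needs only constant-factor estimates.
Both can therefore be implemented in randomized polynomial time for matroids. (Anari and
Derezi\'nski~\cite{AD} used these marginals and log-concavity for a different purpose, namely
to speed up the sampling of bases.) We make no running-time claim for seminorms.

\subsection{Limits of sampling}\label{sec:limits}

\paragraph{The number of rounds.}
The bound for Algorithm~\ref{alg:bases} in Theorem~\ref{thm:codes} is tight already for
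graphs; see~\cite{FH,KS}. For a short example, take a chain of $m/3$ triangles with unit
weights. Two edges of a triangle form a cut of weight $2$. Its sampled weight is
$\frac32(1+Y/\rho)$, where $Y$ is binomial with parameters $\rho$ and $1/3$. For
$\eps\le1/10$, the standard lower bound on binomial tails shows that this cut
violates~\eqref{eq:goal} with probability $\exp(-O(1+\eps^2\rho))$. The triangles are
independent, so success with probability $1/2$ requires $\rho=\Omega(\log m/\eps^2)$ when $m$
is large.

For seminorms, take $N(x)=\sum_{e=1}^r|x_e|$. Every term must be drawn, so independent
sampling from any distribution needs $\Omega(r\log r)$ draws.

\paragraph{Connectivity.}
Let $k_e$ be the least weight of a quotient containing $e$. In graphs, sampling at rate
$u_e/k_e$ for $O(\log^2n/\eps^2)$ rounds gives a sparsifier~\cite{FH,HP}. For codes it does
not. The uniform matroid of rank $r$ on $2r$ elements is representable, and with unit weights
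it has $k_e=r+1$ and $c_e=2$. Sampling at rate $1/k_e$ selects fewer than two elements per
round in expectation. A sparsifier must contain a basis, since otherwise it misses a nonempty
quotient. So $\Omega(r)$ rounds are needed.

\section{Sparsifiers from potentials}\label{sec:sampling}

This section reduces all three sampling theorems to the construction of one kind of object.
Let $X$ be a finite set, and let $y:X\to\bR^E_{\ge0}$ be a map that takes the value $0$
somewhere. For $t>0$, we say that nonempty sets $A,B\subseteq X$ are
\emph{$t$-separated at $e$} if $y_e(a)\ge y_e(b)+t$ for all $a\in A$ and $b\in B$.

\begin{definition}
A \emph{potential of height $\beta$} for $y$ is a function $\Phi$ from the nonempty subsets
of $X$ to an interval of length $\beta$, such that
\begin{itemize}
\item $\Phi(A)\le\Phi(B)$ whenever $A\subseteq B$, and
\item $\Phi(A\cup B)\ge\min\{\Phi(A),\Phi(B)\}+t$ whenever $A$ and $B$ are $t$-separated at
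some $e$.
\end{itemize}
\end{definition}

Comparing a point $x$ with a point where $y$ vanishes shows that $y_e(x)\le\beta$. A potential
remains valid if coordinates of $y$ are deleted, or multiplied by factors in $(0,1]$.

A potential is a weighted form of a mistake bound in online learning. Suppose that we try to
predict the coordinates of an unknown $y(x)$, and always side with the candidates of largest
potential. Then an error of order $t$ lowers the potential by $t$. This is the strategy of
Littlestone's optimal algorithm~\cite{L}; a real-valued version appears in~\cite{AHKKV}.

We say that a random vector $Z\in\bR^E$ is \emph{dominated by} $\mu\in\bR^E_{\ge0}$ if
\begin{equation}\label{eq:dom}
 \Ex\exp\ip{\theta}{Z} ~\le~ \exp\Big(\sum_{e\in E}\mu_e(\exp(\theta_e)-1)\Big)
 \qquad\forall\theta\in\bR^E .
\end{equation}

\begin{theorem}\label{thm:potential}
Suppose that $y$ has a potential of height $\beta$ and that $Z$ is dominated by $\mu$. Let
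$0<\eta\le1$. With probability at least $1-\delta$,
$$ |\ip{Z-\mu}{y(x)}| ~\le~ \eta\ip{\mu}{y(x)}+\frac{24\,\beta\ln(32m/\delta)}{\eta}
 \qquad\forall x\in X. $$
\end{theorem}

\subsection{Short descriptions}

By scaling we may assume that $\beta=1$. Put $t_i=2^{-i}$. We construct partitions
$\cP_0,\cP_1,\dots$ of $X$, each refining the previous one, such that every coordinate of $y$
varies by at most $3t_i$ on every cell of $\cP_i$. Start with $\cP_0=\{X\}$.

Stage $i\ge1$ begins with $\cP_{i-1}$ and goes through the elements $e$ in a fixed order.
For each $e$, it cuts each current cell $Y$ into the slabs
$$ Y_j ~=~ \big\{x\in Y \,:\, jt_i\le y_e(x)-\min\nolimits_Y y_e<(j+1)t_i\big\},
 \qquad j=0,\dots,6 . $$
These cover $Y$, because $y_e$ varies by at most $6t_i$ on $Y$. Let $Y_{j^*}$ be a nonempty
slab of largest potential. The union of the slabs with $|j-j^*|\le1$ becomes one new cell.
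Each remaining nonempty slab becomes a cell of its own, and we call it \emph{exceptional}.
After the last element we have the partition $\cP_i$, which has the required property.

An exceptional slab $Y_j$ and the slab $Y_{j^*}$ are $t_i$-separated at $e$, in one order or
the other. Hence $\Phi(Y)\ge\Phi(Y_j\cup Y_{j^*})\ge\Phi(Y_j)+t_i$. If $x$ enters $n_i(x)$
exceptional cells during stage $i$, it follows that $\sum_i n_i(x)t_i\le1$.

Record the history of $x$ by writing the symbol $(e,j)$ whenever it enters an exceptional
cell, and a stop symbol at the end of each stage. The alphabet has at most $8m$ symbols. After
stage $i$ the word has length $k_i(x)=i+\sum_{j\le i}n_j(x)$. By replaying the construction,
one recovers from this word both $i$ and the cell of $\cP_i$ containing $x$. Moreover,
\begin{equation}\label{eq:length}
 \sum_{i\ge1}t_ik_i(x) ~=~ 2+2\sum_{j\ge1}t_jn_j(x) ~\le~ 4 .
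\end{equation}

\subsection{The bad events}

\begin{claim}\label{clm:chernoff}
If $Z$ is dominated by $\mu$, then for $v\in[0,U]^E$, $0<\eta\le1$ and $a>0$,
$$ \Pr\big[\,|\ip{Z-\mu}{v}|>\eta\ip{\mu}{v}+Ua/\eta\,\big] ~\le~ 2\exp(-a). $$
\end{claim}
\begin{proof}
Apply~\eqref{eq:dom} with $\theta=\pm\eta v/U$, and use $\exp(z)-1-z\le z^2$ for $|z|\le1$.
This gives $\Ex\exp(\pm\frac{\eta}{U}\ip{Z-\mu}{v})\le\exp(\frac{\eta^2}{U}\ip{\mu}{v})$.
The claim follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
Let $z^i(x)$ be the coordinatewise minimum of $y$ over the cell of $\cP_i$ containing $x$.
Then $z^0(x)=0$, and $z^i(x)$ increases to $y(x)$. The increment
$v^i(x)=z^i(x)-z^{i-1}(x)$ lies in $[0,6t_i]^E$. It is determined by the word of $x$ after
stage $i$.

For each word that arises in this way, apply Claim~\ref{clm:chernoff} to its increment, with
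$U=6t_i$ and $a=k\ln(32m/\delta)$, where $k$ is the length of the word. The probability that
any of these bad events occurs is at most
$$ \sum_{k\ge1}2\,(8m)^k\Big(\frac{\delta}{32m}\Big)^k ~\le~ \delta . $$
If none occurs, then summing over the increments of $x$ gives
$$ |\ip{Z-\mu}{y(x)}| ~\le~ \eta\ip{\mu}{y(x)}
 +\frac{6\ln(32m/\delta)}{\eta}\sum_{i\ge1}t_ik_i(x). $$
Now use~\eqref{eq:length}.
\end{proof}

\subsection{All quotients are preserved}

Set $\kappa=c$ in Algorithm~\ref{alg:bases}. In either algorithm, let $Z_e$ count the draws of
$e$ with multiplicity, so that $w_e=\kappa_eZ_e/\rho$. The following claim replaces the
negative correlation used for spanning trees.

\begin{claim}\label{clm:dom}
In either algorithm, $Z$ is dominated by the vector $\mu_e=\rho u_e/\kappa_e$.
\end{claim}
\begin{proof}
For one round of Algorithm~\ref{alg:bases} we have $\Ex\exp\ip{\theta}{b}=g(v)/g(u)$, where
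$v_e=u_e\exp(\theta_e)$, and we apply~\eqref{eq:tangent}. For one draw from a distribution
$\pi$ on $E$, the corresponding expectation is $1+\sum_e\pi_e(\exp(\theta_e)-1)$, and we apply
$1+z\le\exp(z)$. In both cases we multiply over the independent repetitions.
\end{proof}

For a matroid and $\lambda>0$, let $X_\lambda$ be the set of quotients of weight at most
$\lambda$. It includes the empty quotient. Define $y_e(Q)=c_e$ if $e\in Q$, and $y_e(Q)=0$
otherwise. By a potential on $X_\lambda$ we mean a potential for this map. If $A$ and $B$ are
$t$-separated at $e$, then $t\le c_e$, every member of $A$ contains $e$, and no member of $B$
does.

\begin{lemma}\label{lem:reduce}
Suppose that $X_\lambda$ has a potential of height $\beta\lambda$ for every $\lambda>0$. If
$\rho\ge192\,\beta\eps^{-2}\ln(32m^3/\delta)$, then either algorithm
satisfies~\eqref{eq:goal} with probability at least $1-\delta$.
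\end{lemma}
\begin{proof}
Consider the values $\lambda=2^ju_e$ with $e\in E$ and $0\le j\le\lceil\log_2m\rceil$. There
are at most $m^2$ of them. For each one, multiply each $y_e$ by $\kappa_e/c_e$ and apply
Theorem~\ref{thm:potential} with $\eta=\eps/2$ and failure probability $\delta/m^2$. After
dividing by $\rho$ we obtain
$$ |w(Q)-u(Q)| ~\le~ \frac{\eps}{2}\,u(Q)+\frac{\eps}{4}\,\lambda \qquad\forall Q\in X_\lambda. $$
If $e$ is the heaviest element of a nonempty quotient $Q$, then $u_e\le u(Q)\le mu_e$. So one
of our values satisfies $u(Q)\le\lambda\le2u(Q)$, and~\eqref{eq:goal} follows.
\end{proof}

\section{Sparsifiers of linear codes}\label{sec:codes}

Theorem~\ref{thm:codes} follows from Lemma~\ref{lem:reduce} and the next theorem.

\begin{theorem}\label{thm:codepot}
If $M$ is representable, then $X_\lambda$ has a potential of height $8\lambda$.
\end{theorem}

We will assign to each quotient a notion of degree on a space of polynomials. Multiplying by
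the linear form of $e$ raises the degrees of exactly those quotients that contain $e$. If
$c_e$ is large, then the space is almost invariant under this multiplication. This forces the
degrees of quotients that contain $e$ to differ substantially from those of quotients that
avoid $e$.

Here and in Section~\ref{sec:norms} we use an elementary fact. If a real random variable $D$
has density at most $1/t$, then
\begin{equation}\label{eq:spread}
 \Ex|D| ~=~ \int_0^\infty\Pr[\,|D|>z\,]\,dz ~\ge~ \int_0^{t/2}(1-2z/t)\,dz ~=~ t/4 .
\end{equation}

\subsection{Products of linear forms}

Represent $M$ by linear forms $f_e$ on $\bF^r$. We may assume that $\bF$ is infinite, by
passing to an extension. For each quotient $Q$, choose a generic point $x_Q$ of the subspace on
which the forms outside $Q$ vanish. Since $E\setminus Q$ is a flat, $f_e(x_Q)\ne0$ exactly when
$e\in Q$.

For a nonzero polynomial $p\in\bF[z_1,\dots,z_r]$, let $\deg_Qp$ be the degree of
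$p(z+\tau x_Q)$ in the variable $\tau$. It is nonnegative, and
\begin{equation}\label{eq:mult}
 \deg_Q(f_ep) ~=~ \begin{cases}\deg_Qp+1&\text{if } e\in Q,\\ \deg_Qp&\text{if } e\notin Q.\end{cases}
\end{equation}
For a nonempty family $A$ of quotients, put $h_A(p)=\max_{Q\in A}\deg_Qp$, and put
$h_A(0)=-\infty$. Each set $\{p:h_A(p)\le k\}$ is a linear subspace.

For a vector $a$ of positive integers, define
$$ V_a ~=~ \spn\Big\{\prod_{e\in E}f_e^{\,k_e} \,:\, 0\le k_e\le a_e\Big\},
 \qquad I(a) ~=~ \sum_{S\text{ independent}}a^S . $$
We use the following result of Berget, which builds on work of Orlik and Terao and of Wagner.

\begin{theorem}[{\cite[Corollary 3.1]{B}}]
Take a finite sequence of linear forms, over any field, that spans the dual space. The
products of its subsequences span a space whose dimension is the number of linearly
independent subsequences.
\end{theorem}

Repeating each $f_e$ exactly $a_e$ times gives $\dim V_a=I(a)$. The polynomial $I$ is affine in
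each variable, so
\begin{equation}\label{eq:growth}
 \dim(V_a+f_eV_a) ~=~ \dim V_{a+\one_e} ~=~ I(a)+\partial_eI(a).
\end{equation}

\subsection{The potential}

Write $n=I(a)$ and define
$$ \Psi_a(A) ~=~ \min\Big\{\frac1n\sum_{j=1}^nh_A(p_j) \,:\, p_1,\dots,p_n
 \text{ is a basis of } V_a\Big\}. $$
This is monotone in $A$. By~\eqref{eq:mult}, it lies between $0$ and $\max_{Q\in A}a(Q)$.
Averages of this kind, and the use of a common basis for two filtrations, are familiar in
Diophantine approximation; see Corvaja and Zannier~\cite{CZ}.

\begin{lemma}\label{lem:split}
Suppose that every member of $A$ contains $e$ and no member of $B$ does. Then
$$ \Psi_a(A\cup B) ~\ge~ \frac{\Psi_a(A)+\Psi_a(B)}{2}
 +\frac18\Big(\frac{I(a)}{\partial_eI(a)}-1\Big). $$
\end{lemma}
\begin{proof}
For any two chains of subspaces of a finite-dimensional vector space, there is a basis such
that every subspace in either chain is spanned by a subset of it. Choose such a basis
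$p_1,\dots,p_n$ of $V_a$ for the sublevel sets of $h_A$ and $h_B$. Then
\begin{equation}\label{eq:adapted}
 h\Big(\sum_j\gamma_jp_j\Big) ~=~ \max\{h(p_j):\gamma_j\ne0\}
\end{equation}
holds for $h=h_A$ and for $h=h_B$. It therefore holds for $h_{A\cup B}=\max\{h_A,h_B\}$ too.
A basis satisfying~\eqref{eq:adapted} contains as many vectors as possible from every sublevel
set of $h$, so it minimizes the average of $h$. Thus, with $D_j=h_A(p_j)-h_B(p_j)$,
\begin{equation}\label{eq:maxavg}
 \Psi_a(A\cup B) ~=~ \frac{\Psi_a(A)+\Psi_a(B)}{2}+\frac1{2n}\sum_{j=1}^n|D_j| .
\end{equation}

We show that no integer $k$ occurs more than $\partial_eI(a)$ times among the $D_j$. Let
$$ U^+=\spn\{p_j:D_j\ge k\}, \qquad U^-=\spn\{p_j:D_j\le k\}. $$
By~\eqref{eq:adapted}, the difference $h_A-h_B$ is at least $k$ on the nonzero vectors of
$U^+$, and at most $k$ on the nonzero vectors of $U^-$. By~\eqref{eq:mult}, multiplication by
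$f_e$ raises $h_A$ by one and leaves $h_B$ unchanged. So $h_A-h_B\ge k+1$ on the nonzero
vectors of $f_eU^+$, and hence $f_eU^+\cap U^-=\{0\}$. Both spaces lie in $V_a+f_eV_a$, and
multiplication by $f_e$ is injective. By~\eqref{eq:growth},
$$ n+|\{j:D_j=k\}| ~=~ \dim U^++\dim U^- ~\le~ n+\partial_eI(a). $$

Now take $j$ uniformly at random, and take $\xi$ independently and uniformly in
$[-\frac12,\frac12]$. Then $D_j+\xi$ has density at most $\partial_eI(a)/n$.
By~\eqref{eq:spread}, $\Ex|D_j|+\frac14\ge n/(4\,\partial_eI(a))$. Substituting this
into~\eqref{eq:maxavg} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:codepot}]
Take $a_e=\lceil Lu_e\rceil$ and let $L\to\infty$. The part of $I$ of highest degree is $g$, so
$I(a)/(L\,\partial_eI(a))\to c_e$. There are finitely many families $A\subseteq X_\lambda$, and
the numbers $8\Psi_a(A)/L$ are bounded. Along a subsequence they converge to limits
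$\Phi(A)\in[0,8\lambda]$. The function $\Phi$ is monotone. If $A$ and $B$ are $t$-separated at
$e$, then Lemma~\ref{lem:split} gives
$$ \Phi(A\cup B) ~\ge~ \tfrac12\big(\Phi(A)+\Phi(B)\big)+c_e ~\ge~ \min\{\Phi(A),\Phi(B)\}+t, $$
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count} for representable matroids]
Use the potential on $X_{\alpha c}$. Given $Q\in X_{\alpha c}$, go through $B$ in a fixed
order, keeping the family of members of $X_{\alpha c}$ that agree with $Q$ so far. The next
element $e$ divides this family in two, according to whether a member contains $e$. Call a
nonempty part of largest potential the default, breaking ties by a fixed rule. Each time $Q$
lies outside the default part, the potential falls by at least $c_e\ge c$. This happens at most
$8\alpha$ times, and the set of elements at which it happens determines $Q\cap B$.
\end{proof}

\section{Sparsifiers of sums of seminorms}\label{sec:norms}

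We now carry the argument of Section~\ref{sec:codes} over to convex bodies. The body
$K=\sum_eu_eK_e$ replaces the space $V_a$, and volume replaces dimension. Multiplication by
$f_e$ is replaced by a monotone map, in the spirit of the transport proofs of the
Brunn--Minkowski inequality. The potential is a kind of mean width, a quantity that has served
as a potential in online algorithms~\cite{BKLLS}. Reis and Rothvoss~\cite{RR} use volumes for
sparsification in a different way, through Minkowski subtraction and partial coloring.

\subsection{The potential}

\begin{theorem}\label{thm:normpot}
Let $X$ be a finite subset of the unit ball of $N$ that contains $0$, and let
$y_e(x)=c_eN_e(x)$. Then $y$ has a potential of height $8$.
\end{theorem}
\begin{proof}
For nonempty $A\subseteq X$, put $h_A(z)=\max_{x\in A}\ip{z}{x}$. Define
$\Phi(A)=8\Ex h_A(z)$, where $z$ is uniform in $K$. This is monotone. It lies in $[0,8]$,
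because $K$ is symmetric and has support function $N$.

Let $A$ and $B$ be $t$-separated at $e$, and put $D=h_A-h_B$. Then
$$ \Phi(A\cup B) ~=~ \tfrac12\big(\Phi(A)+\Phi(B)\big)+4\Ex|D(z)| . $$
By~\eqref{eq:spread}, it is enough to show that $D(z)$ has density at most $1/t$.

Let $\gamma=t/c_e$ and $\theta=\max_BN_e$, so that $N_e\ge\theta+\gamma$ on $A$. For each
$x\in A$ choose $v_x\in K_e$ with $\ip{v_x}{x}=N_e(x)$. For all $z$ outside a null set, a unique
point $x(z)\in A$ attains $h_A(z)$. For such $z$ and for $\tau>0$, define
$$ T(z) ~=~ z+\tau v_{x(z)} . $$
This map is injective. Indeed, if $x=x(z)$ and $x'=x(z')$ differ, then
$$ \ip{z-z'}{x-x'}>0 \qquad\text{and}\qquad \ip{v_x-v_{x'}}{x-x'}\ge0, $$
so $T(z)\ne T(z')$. It is also a translation on each of finitely many measurable pieces. Hence
it preserves volume. It maps $K$ into $K+\tau K_e$, which contains $K$ and has volume
$g(u+\tau\one_e)$. Furthermore,
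$$ h_A(T(z))\ge h_A(z)+\tau(\theta+\gamma) \qquad\text{and}\qquad
 h_B(T(z))\le h_B(z)+\tau\theta , $$
so $T$ increases $D$ by at least $\tau\gamma$. For every real $k$ it follows that
$$ \vol\{z\in K:D(z)\ge k\} ~\le~ \vol\{z\in K:D(z)\ge k+\tau\gamma\}+g(u+\tau\one_e)-g(u). $$
Dividing by $g(u)$ gives
$$ \Pr[\,k\le D(z)<k+\tau\gamma\,] ~\le~ \tau/c_e+O(\tau^2), $$
uniformly in $k$. Subdivide an arbitrary interval and let $\tau\to0$. This shows that $D(z)$
has density at most $1/(c_e\gamma)=1/t$.
\end{proof}

\subsection{All vectors are preserved}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
Write $N'=\sum_ew_eN_e$. Let $\cN$ be an $\eps/8$-net of the unit sphere of $N$, in the norm
$N$, with $|\cN|\le(17/\eps)^r$. It suffices to prove that
\begin{equation}\label{eq:net}
 |N'(x)-1| ~\le~ \eps/2 \qquad\forall x\in\cN .
\end{equation}
Indeed, the maximum $S$ of $N'$ on the sphere then satisfies $S\le1+\eps/2+S\eps/8$, so
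$S\le2$. Thus $|N'-1|\le\eps/2+2\eps/8$ on the whole sphere, and~\eqref{eq:normgoal} follows.

Take $X=\cN\cup\{0\}$ and $y_e(x)=\kappa_eN_e(x)$. By Theorem~\ref{thm:normpot}, this map has a
potential of height $8$. With $Z$ and $\mu$ as in Claim~\ref{clm:dom}, we have
$\ip{Z}{y(x)}=\rho N'(x)$ and $\ip{\mu}{y(x)}=\rho N(x)$. So Theorem~\ref{thm:potential} with
$\eta=\eps/4$ gives~\eqref{eq:net} when $\rho\ge C\eps^{-2}\ln(m/\delta)$.

It remains to remove the dependence on $m$ for Algorithm~\ref{alg:indep}. Let
$\rho_0=512\,\eps^{-2}\ln(4|\cN|/\delta)$. Suppose first that $\rho\ge\rho_0$. Apply
Claim~\ref{clm:chernoff} to each $y(x)$, with $U=8$, $\eta=\eps/8$ and $a=\ln(4|\cN|/\delta)$.
With probability at least $1-\delta/2$, the error is at most $\eps/4$ everywhere on $\cN$.

Now suppose that $\rho<\rho_0$. We generate the $s$ draws in two steps. First make
$s_0=\lceil\rho_0P\rceil$ independent draws, and then choose $s$ of them uniformly without
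replacement. Let $Z^0$ and $N^0$ be the count vector and the seminorm that the algorithm would
produce from all $s_0$ draws. By the previous paragraph, $|N^0-1|\le\eps/4$ on $\cN$ with
probability at least $1-\delta/2$. Condition on a first step for which this holds.

The moment generating function of a sum sampled without replacement is at most that of the sum
sampled with replacement~\cite[Theorem~4]{H}. So $Z$ is dominated by $\mu'=(s/s_0)Z^0$, and
$\ip{\mu'}{y(x)}=\rho N^0(x)$. Apply Theorem~\ref{thm:potential} to the at most $s_0$
coordinates in the support of $Z^0$, with $\eta=\eps/16$. With conditional probability at least
$1-\delta/2$,
$$ |N'(x)-N^0(x)| ~\le~ \frac{\eps}{8}+O\Big(\frac{\ln(s_0/\delta)}{\eps\rho}\Big)
 \qquad\forall x\in\cN . $$
Since $r\le P$, we have $\ln(s_0/\delta)=O(\ln(P/(\eps\delta)))$. The right-hand side is
therefore at most $\eps/4$ when $\rho\ge C\eps^{-2}\ln(P/(\eps\delta))$, which
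proves~\eqref{eq:net}.
\end{proof}

\section{Sparsifiers of arbitrary matroids}\label{sec:general}

Without a representation we have no space of polynomials. We instead prove a fractional packing
theorem for sets that span the elements of high conductance. These sets are the matroid
analogues of Steiner forests.

As in~\cite{FH}, we group the elements into dyadic levels, here by conductance:
$$ E_i ~=~ \{e\in E: 2^i\le c_e<2^{i+1}\} \qquad (i\in\bZ). $$
Only the nonempty levels are considered. We write $E_{>i}$ and $E_{\ge i}$ for the
corresponding unions of levels. For $D\subseteq E$, we write $D_i$, $D_{>i}$ and $D_{\ge i}$
for the intersections of $D$ with these sets. Let $H_d=1+\frac12+\dots+\frac1d$ and
$\Gamma=240H_r$. A \emph{spanning system} is a tuple $(S_i)$ of independent sets with
$E_{\ge i}\subseteq\cl(S_i)$ for every level $i$.

\begin{theorem}\label{thm:packing}
There is a distribution on at most $m+1$ spanning systems such that
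$$ \sum_i2^i\Pr[f\in S_i] ~\le~ \Gamma u_f \qquad\forall f\in E . $$
\end{theorem}

\subsection{The packing theorem}

Fix lengths $\ell\in\bR^E_{>0}$ and put $\Lambda=\sum_fu_f\ell_f$. We will build a short
spanning system greedily. The next lemma provides one step.

\begin{lemma}\label{lem:cheap}
Let $D$ be an independent set of size $d\ge1$. For $J\subseteq E$, define
$$ \gamma_i(J) ~=~ |D_i|-\rk(D_i\mid D_{>i}\cup J). $$
There are a level $i$ and a set $J$ with $\gamma_i(J)\ge1$ and
$2^i\ell(J)\le120\,\Lambda\,\gamma_i(J)/d$.
\end{lemma}
\begin{proof}
Put $\Theta=120\Lambda/d$. If the lemma fails, then
\begin{equation}\label{eq:expensive}
 \gamma_i(J) ~\le~ 2^i\ell(J)/\Theta \qquad\text{for all $i$ and $J$.}
\end{equation}
For a basis $T$ of $M$, consider the sets $F\subseteq T$ such that $T\setminus F$ is a basis of
$M/D$. They have size $d$. They are the bases of a matroid, namely the dual of the matroid on
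$T$ with rank function $\rk(\,\cdot\mid D)$. Let $g_T$ be their generating polynomial, which is
therefore log-concave. We derive incompatible upper and lower bounds on $g_T(\ell)$.

\medskip\noindent\emph{Upper bound.}
Let $g_{M/D}$ be the basis polynomial of $M/D$. The pair $(T,F)$ is determined by
$(T\setminus F,F)$, so
$$ \sum_Tu^Tg_T(\ell) ~\le~ g_{M/D}(u)\sum_{|F|=d}u^F\ell^F
 ~\le~ g_{M/D}(u)\,\frac{\Lambda^d}{d!}. $$
By keeping only the bases that contain $D$, and then using~\eqref{eq:tangent}, we get
$$ g_{M/D}(u)\,c^D ~\le~ g\Big(u+\sum_{e\in D}c_e\one_e\Big) ~\le~ \ee^d g(u). $$
Since $d!\ge(d/\ee)^d$, some basis $T$ satisfies
\begin{equation}\label{eq:upper}
 g_T(\ell) ~\le~ (\ee^2\Lambda/d)^d\,/\,c^D .
\end{equation}
Fix this basis.

\medskip\noindent\emph{A random set $F$.}
We go through the levels in decreasing order, removing a random set $F_i$ of size $|D_i|$ from
$T$ at level $i$. We maintain the invariant that, on reaching level $i$, the remaining set $T'$
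is a basis of $M/D_{>i}$.

Consider the matroid on $T'$ with rank function $\rk(\,\cdot\mid D_{\ge i})$. For
$J\subseteq T'$ we have $\rk(J\cup D_{>i})=|J|+|D_{>i}|$, and therefore
$$ |J|-\rk(J\mid D_{\ge i}) ~=~ \gamma_i(J). $$
The dual of this matroid has rank $|D_i|$, and its rank function satisfies
$\rk^*(T'\setminus J)=|D_i|-\gamma_i(J)$. By Edmonds' theorem~\cite{E}, for any $q\ge0$ the
largest coordinate sum of a vector $x\le q$ in the independence polytope of the dual is
$$ \min_{J\subseteq T'}\big(q(J)+\rk^*(T'\setminus J)\big). $$
For $q=2^i\ell/\Theta$, this minimum equals $|D_i|$, by~\eqref{eq:expensive}. So there is a
random basis $F_i$ of the dual that contains each $f$ with probability at most
$2^i\ell_f/\Theta$. Removing $F_i$ from $T'$ leaves a basis of $M/D_{\ge i}$, which maintains
the invariant.

Let $F=\bigcup_iF_i$. Put $x_{if}=\Pr[f\in F_i]$ and $x_f=\sum_ix_{if}=\Pr[f\in F]$. Then
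$x_{if}\le2^i\ell_f/\Theta$ and $\sum_fx_{if}=|D_i|$.

\medskip\noindent\emph{Lower bound.}
We apply Jensen's inequality as in the entropy bound of~\cite{AOV}. Let $\xi_f=\ell_f/x_f$ for
$f\in F$, and $\xi_f=0$ otherwise. Then $\Ex\xi\le\ell$ and $g_T(\xi)=\xi^F$. Hence
\begin{equation}\label{eq:jensen}
 \ln g_T(\ell) ~\ge~ \Ex\ln g_T(\xi) ~=~ \sum_{f}x_f\ln\frac{\ell_f}{x_f}
 ~=~ \sum_i|D_i|\ln\frac{\Theta}{2^i}-\sum_f\sum_ix_{if}\ln\frac{\sigma_f}{2^i},
\end{equation}
where $f$ ranges over the elements with $x_f>0$, and $\sigma_f=\Theta x_f/\ell_f$. We have
$x_{if}\le x_f2^i/\sigma_f$. Discarding the nonpositive terms gives
$$ \sum_ix_{if}\ln\frac{\sigma_f}{2^i}
 ~\le~ x_f\sum_{i:\,2^i<\sigma_f}\frac{2^i}{\sigma_f}\ln\frac{\sigma_f}{2^i}
 ~\le~ x_f\sum_{k\ge0}2^{-k}(k+1)\ln2 ~=~ x_f\ln16 . $$
Since $\sum_fx_f=d$, and $2^i\le c_e$ for $e\in D_i$, inequality~\eqref{eq:jensen} yields
$g_T(\ell)\ge(\Theta/16)^d/c^D$. Together with~\eqref{eq:upper}, this gives $120\le16\,\ee^2$,
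which is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Maintain a set $J_i$ for each level, initially empty. Let
$$ d ~=~ \sum_i\rk(E_i\mid E_{>i}\cup J_i), $$
which initially equals $r$. While $d>0$, choose for each $i$ a maximal set $D_i\subseteq E_i$
that is independent in $M/(E_{>i}\cup J_i)$. The union $D$ of these sets is independent and has
size $d$. Take $i$ and $J$ from Lemma~\ref{lem:cheap}, and add $J$ to $J_i$. We have
$$ \rk(E_i\mid E_{>i}\cup J_i\cup J) ~=~ \rk(D_i\mid E_{>i}\cup J_i\cup J)
 ~\le~ \rk(D_i\mid D_{>i}\cup J) ~=~ |D_i|-\gamma_i(J). $$
So $d$ falls to some $d'\le d-\gamma_i(J)$, while $\sum_j2^j\ell(J_j)$ grows by at most
$120\Lambda(H_d-H_{d'})$. When $d$ reaches $0$, this sum is at most $120H_r\Lambda$.

At that point $E_i\subseteq\cl(E_{>i}\cup J_i)$ for every $i$. Let $S_i$ be a maximal
independent subset of $\bigcup_{j\ge i}J_j$. By downward induction, $(S_i)$ is a spanning
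system, and
$$ \sum_i2^i\ell(S_i) ~\le~ 2\sum_j2^j\ell(J_j) ~\le~ \Gamma\ip{u}{\ell}. $$

Associate with each spanning system its load vector, whose $f$-th coordinate is
$\sum_{i:f\in S_i}2^i$. There are finitely many load vectors. We have shown that for every
$\ell>0$, and so by continuity for every $\ell\ge0$, some load vector $v$ satisfies
$\ip{v}{\ell}\le\ip{\Gamma u}{\ell}$. By the minimax theorem, some convex combination of load
vectors is at most $\Gamma u$ in every coordinate. By Carath\'eodory's theorem, $m+1$ of them
suffice.
\end{proof}

\subsection{The potential}

Fix the distribution of Theorem~\ref{thm:packing}. By averaging, we can choose for each
quotient $Q$ a system in its support such that the numbers $k_i(Q)=|S_i\cap Q|$ satisfy
\begin{equation}\label{eq:budget}
 \sum_i2^ik_i(Q) ~\le~ \Gamma u(Q).
\end{equation}
Let $R=r(m+1)^2$.

\begin{claim}\label{clm:traces}
For each level $i$ and integer $k\ge0$, the quotients with $k_i(Q)=k$ have at most $R^k$
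distinct intersections with $E_{\ge i}$. If $k=0$, the intersection is empty.
\end{claim}
\begin{proof}
The set $\cl(S_i)\setminus Q$ is an intersection of two flats, so it is a flat. It contains
$S_i\setminus Q$ and has rank at most $|S_i|$. Hence it is spanned by $S_i\setminus Q$ and at
most $k$ further elements. It determines $Q\cap E_{\ge i}$, since $E_{\ge i}\subseteq\cl(S_i)$.
If $k=0$, this flat is all of $\cl(S_i)$. Otherwise there are at most $m+1$ choices for the
system, $r^k$ choices for $S_i\cap Q$, and $(m+1)^k$ choices for the further elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count} for arbitrary matroids]
We may assume that $B\ne\emptyset$. Let $i$ be the lowest level that meets $B$. Then
$B\subseteq E_{\ge i}$ and $2^i>c/2$. By~\eqref{eq:budget}, a quotient of weight at most
$\alpha c$ has $k_i(Q)\le2\Gamma\alpha$. Sum the bound of Claim~\ref{clm:traces} over these
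values of $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroids}]
Fix $\lambda>0$. For a set $F$ of the form $Q\cap E_i$ with $Q\in X_\lambda$, put
$\pi_i(F)=(2R)^{-k}$, where $k$ is the least value of $k_i(Q)$ among all such $Q$. By
Claim~\ref{clm:traces}, these weights sum to at most $2$ on each level. For nonempty
$A\subseteq X_\lambda$, define
$$ \Phi(A) ~=~ \sum_i2^{i+1}\log_2\Big(\sum_{F\in\{Q\cap E_i\,:\,Q\in A\}}\pi_i(F)\Big). $$
Every term is monotone in $A$.

Suppose that $A$ and $B$ are $t$-separated at $e\in E_i$. Then they induce disjoint collections
of sets $F$ on level $i$. For one of the two families, the inner sum on that level is at most
half of its value for $A\cup B$. Hence
$\Phi(A\cup B)\ge\min\{\Phi(A),\Phi(B)\}+2^{i+1}$, and $2^{i+1}>c_e\ge t$.

It remains to bound the height. If $2^i>\Gamma\lambda$, then~\eqref{eq:budget} forces
$k_i(Q)=0$ for all $Q\in X_\lambda$, so level $i$ contributes $0$. The other levels give
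$$ \Phi(A) ~\le~ \sum_{2^i\le\Gamma\lambda}2^{i+1} ~\le~ 4\Gamma\lambda . $$
For any $Q\in A$, inequality~\eqref{eq:budget} also gives
$$ \Phi(A) ~\ge~ -\sum_i2^{i+1}k_i(Q)\log_2(2R) ~\ge~ -2\Gamma\lambda\log_2(2R). $$
So $\Phi$ is a potential of height $O(\lambda\log(2r)\log(2m))$.

Using this potential in Lemma~\ref{lem:reduce} would pay for the factor $\log m$ twice, once in
the height and once in the union bound. To obtain the stated bound, we use the weights $\pi_i$
directly in the union bound. Let $Z$ and $\mu$ be as in Claim~\ref{clm:dom}. For each level $i$
with $2^i\le\Gamma\lambda$, and each set $F$ as above, apply Claim~\ref{clm:chernoff} to the
vector that equals $\kappa$ on $F$ and vanishes elsewhere. Take
$$ U=2^{i+1}, \qquad \eta=\frac{\eps}{2}, \qquad a=\ln\frac{4m^3}{\delta\,\pi_i(F)} . $$
There are at most $m$ levels, so the total failure probability is at most $\delta/m^2$.

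A quotient $Q\in X_\lambda$ misses every level with $2^i>\Gamma\lambda$. If no bad event
occurs, then summing over the remaining levels and dividing by $\rho$ gives
\begin{align*}
 |w(Q)-u(Q)|
 &~\le~ \frac{\eps}{2}\,u(Q)+\frac{2}{\eps\rho}\sum_{2^i\le\Gamma\lambda}2^{i+1}
   \Big(\ln\frac{4m^3}{\delta}+k_i(Q)\ln(2R)\Big)\\
 &~\le~ \frac{\eps}{2}\,u(Q)+\frac{\Gamma\lambda}{\eps\rho}
   \Big(8\ln\frac{4m^3}{\delta}+4\ln(2R)\Big).
\end{align*}
The last term is at most $\eps\lambda/4$ when $\rho\ge C\eps^{-2}\ln(2r)\ln(m/\delta)$. Finally,
take a union bound over the at most $m^2$ values of $\lambda$ used in the proof of
Lemma~\ref{lem:reduce}. For every nonempty quotient $Q$, one of them satisfies
$u(Q)\le\lambda\le2u(Q)$. This proves~\eqref{eq:goal}.
\end{proof}

\end{document}
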